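\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{The Limits of Batch-Equivalent Editing:\\ Structure and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential knowledge editor is \textbf{batch-equivalent} if it returns the weights that some batch procedure would return on the same edits. Least-squares editors such as MEMIT have this property without storing past edits, which has suggested that progress in batch editing will transfer to sequential editing. We determine how far batch equivalence can go when keys are Gaussian, targets follow a general distribution, and the number of edits is proportional to the number of weights. Consider any batch-equivalent editor whose memory is asymptotically smaller than the list of its keys. We prove that, under all bounded Lipschitz losses at once, it performs like an \textbf{additive} editor, which chooses a target for each edit in isolation and sums rank-one updates. This yields an exact formula for the best loss in the class. For convex losses, MEMIT with independently computed targets is optimal in the class, and an objective has such an editor if and only if its minimizer is asymptotically a MEMIT update. Batch equivalence also has a price. For isotropic targets, a simple order-dependent editor strictly beats the whole class, and at success rate $1-\delta$ the class holds a factor $\Omega(\log(1/\delta))$ fewer edits than unrestricted batch editing.
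\end{abstract}

\section{Introduction}

Facts stored in a language model go out of date, and knowledge editing replaces them without retraining. In the \textit{locate-then-edit} (LTE) framework \citep{rome,memit,alphaedit}, each fact is given a key and a target value, and a feed-forward weight matrix is changed so that keys map to their targets. A \textit{batch} editor sees all edits together. A \textit{sequential} editor sees them one at a time.

Liu et al.\ \citep{source} showed that these two settings coincide for the least-squares objectives of MEMIT and its relatives: two running sums determine the batch solution at every step. They concluded that the field can concentrate on batch editing and expect its improvements to carry over. One improvement they propose is to choose the targets of different edits jointly.

Least squares, however, is only a surrogate. An edit succeeds when the model gives the new answer, and many output vectors have that effect. An objective that uses this freedom has no evident running sums. Two questions follow. (1) Which objectives have a batch-equivalent sequential editor that does not store its edits, and what is the best editor of this kind? (2) Is batch equivalence the right goal for a sequential editor?

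We answer both questions in a high-dimensional random model, with no restriction on the editor's update rule or running time. First, we prove a structure theorem: every batch-equivalent editor with small memory is matched by one that treats each edit in isolation (Theorem~\ref{thm:structure}). Coordination of targets therefore brings no benefit within this class. For convex losses, the editor of \citep{source} with suitable targets is optimal in the class (Theorem~\ref{thm:memit}), and no objective with an essentially different solution carries over (Corollary~\ref{cor:rigid}). Second, we show that the class falls strictly short of both batch editing and order-dependent sequential editing (Theorems~\ref{thm:price} and~\ref{thm:rate}).

\section{Related Work}

\subsection{Batch and Sequential Editing}

The closest work is \citep{source}. Guo et al.\ \citep{simie} also simulate a batch editor sequentially, and Wang et al.\ \citep{rls} use recursive least squares. These papers construct editors for given quadratic objectives. Our results concern all batch-equivalent editors with small memory. Recent batch methods go beyond independent targets, by aligning them \citep{eamet} or by optimizing the weights end to end \citep{dowke}.

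Sums of rank-one updates are the classical Hebbian memories \citep{kohonen}. For Gaussian embeddings, Giorlandino et al.\ \citep{ggm} and Barnfield et al.\ \citep{barnfield} determine the batch capacity of a linear associative memory and show that the Hebbian rule falls short of it. That comparison leaves open whether a different sequential rule could reproduce a better batch solution.

\subsection{Memory-Bounded Learning}

Large memory is necessary for particular linear prediction tasks \citep{dks,ssv} and for continual learning in the worst case \citep{cpp}. These lower bounds do not identify the best loss attainable with small memory, or the algorithms that attain it. Feldman et al.\ \citep{mud} show that deterministic streaming algorithms for symmetric functions can be made mergeable. Their merge operation is arbitrary, so the result does not limit the quality of the output.

Our proof uses several known ideas. Decompositions of a measure into concentrated pieces of low information appear in \citep{austin,eldan}. We obtain one from the optimality conditions of rate--distortion theory \citep{berger,csiszar}. Lemma~\ref{lem:decouple} is a standard information bound on bias, as in \citep{russo}, and the noise argument is in the spirit of \citep{df}.

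\section{Background}

\paragraph{Edits and responses.}
An editor replaces a weight matrix $W_0$ by $W_0+\Delta$, where $\Delta\in\R^{m\times d}$. An edit is a pair $e=(\theta,k)$. Here $k\in\R^d$ is its key, and $\theta$ describes the requested change. The layer's output moves by $\Delta k$. The edit depends on this shift through its \textit{response}
\[
U_\theta^\top\Delta k\in\R^q,\qquad U_\theta\in\R^{m\times q}.
\]
For $q=1$, one may think of $U_\theta$ as the gradient of the log-odds of the new answer. Larger $q$ allows several competing answers and nonlinear interactions between them.

We write $P=md$, $\gamma=n/d$ and $U_i=U_{\theta_i}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm. The following assumption holds throughout.

\begin{assumption}[\textbf{Random Edits}]\label{ass}
The constants $q,\Lambda\ge1$ and $\alpha>0$ are fixed. As $d\to\infty$, we have $1\le m\le d$ and $n/P\to\alpha$. The edits $e_1,\dots,e_n$ are i.i.d., and:
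\begin{enumerate}[label=(\roman*)]
\item \textbf{Keys:} $k\sim\cN(0,I_d)$ is independent of $\theta$.
\item \textbf{Targets:} $\theta$ has any law on a standard Borel space, possibly depending on $d$, such that $\E\,U_\theta U_\theta^\top=I_m$ and $\|U_\theta\|^2\le\Lambda m$.
\end{enumerate}
\end{assumption}

The two identity matrices are a choice of coordinates. In these coordinates $\|\Delta\|^2$ is the mean squared response of an unrelated fact from the same distribution. We call $\E\|\Delta\|^2$ the \textit{damage}.

\paragraph{Editing objectives.}
A \textit{loss} is a measurable family of $1$-Lipschitz functions $\ell_\theta:\R^q\to[0,\infty)$ with $\ell_\theta(0)\le\Lambda$. It is a \textit{test loss} if its values lie in $[0,1]$. Losses need not be convex. For fixed $\lambda>0$, put
\begin{equation}\label{eq:objective}
L_\ell(\Delta)=\frac1n\sum_{i=1}^n\ell_{\theta_i}(U_i^\top\Delta k_i),
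\qquad
\cL(\Delta)=L_\ell(\Delta)+\lambda\|\Delta\|^2 .
\end{equation}

\paragraph{Least-squares editing.}
Given a rule $r(\theta)\in\R^m$ for the target residual, the MEMIT update is
\begin{equation}\label{eq:memit}
\Delta^{r}=\Big(\sum_{i=1}^n r(\theta_i)k_i^\top\Big)\Big(\sum_{i=1}^nk_ik_i^\top+\lambda_0I\Big)^{-1}.
\end{equation}
This is the matrix maintained by MEMIT-BE \citep{source}. We allow any $1\le\lambda_0\le d^{O(1)}$ and any rule with $\|r\|\le d^{O(1)}$.

\section{Structure of Batch-Equivalent Editors}

\subsection{Problem Formulation}

\begin{definition}[\textbf{Sequential Editor}]
A sequential editor with $S$ bits has states $M_i=f_i(M_{i-1},e_i,\omega)\in\{0,1\}^S$, starting from a fixed $M_0$, and outputs $\Delta=f(M_n,\omega)$. The seed $\omega$ is a finite random string, independent of the edits and not counted as memory. The maps are arbitrary measurable functions and may depend on $n$ and on the law of the edits. The editor is \textbf{compact} if $S=o(nd)$.
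\end{definition}

A compact editor may thus use any memory of smaller order than one bit per coordinate of every key.

\begin{definition}[\textbf{Batch Equivalence}]
A sequential editor is batch-equivalent if there is a matrix $W(e_1,\dots,e_n;\omega)$, symmetric in the edits, such that $\|\Delta-W\|\to0$ in probability.
\end{definition}

The matrix $W$ may come from any batch procedure that ignores the order of the edits. The simplest examples are the following.

\begin{definition}[\textbf{Additive Editor}]
An additive editor outputs
\[
\Delta=\Delta_{\mathrm{init}}(\omega)+\frac1d\sum_{i=1}^n a(e_i,\omega)\,k_i^\top .
\]
\end{definition}

All summands in our constructions are polynomially bounded outside an exponentially unlikely event. We round and clip each to $O(\log d)$ bits per entry and add exactly. This changes the output by $o(1)$ in mean square, and hence each expected loss by $o(1)$ (Lemma~\ref{lem:block}), so we suppress the rounding. Our additive editors then use $O(P\log d)$ bits and are compact. MEMIT-BE uses $O(d^2\log d)$ bits and is compact when $m/\log d\to\infty$.

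\subsection{Reduction to Additive Editing}

In an additive editor, an edit receives its own target $a$ together with cross-talk from all other edits. The cross-talk has covariance close to $\gamma\,\E aa^\top$. The next definition records these quantities for a single edit.

\begin{definition}[\textbf{Design}]
A design consists of a matrix $\Delta_0\in\R^{m\times d}$, a random vector $a\in\R^m$ jointly distributed with one edit $(\theta,k)$, and a matrix $\Sigma$ such that
\begin{equation}\label{eq:crosstalk}
\Sigma\succeq\gamma\,\E\,aa^\top .
\end{equation}
Its response is $U_\theta^\top(\Delta_0k+a+g)$, where $g\sim\cN(0,\Sigma)$ is independent of $(\theta,k,a)$. Its damage is $\|\Delta_0\|^2+\tr\Sigma$.
\end{definition}

Our main result says that no compact batch-equivalent editor escapes \eqref{eq:crosstalk}.

\begin{theorem}[\textbf{Structure Theorem}]\label{thm:structure}
\leavevmode
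\begin{enumerate}[label=(\roman*)]
\item For every compact batch-equivalent editor $\Delta$ with damage $O(1)$, there is an additive editor $\Delta^{\mathrm{add}}$ with $O(P\log d)$ bits such that
\[
\sup_{\text{test losses }\ell}\big|\E L_\ell(\Delta)-\E L_\ell(\Delta^{\mathrm{add}})\big|\to0,
\qquad
\E\|\Delta^{\mathrm{add}}\|^2\le\E\|\Delta\|^2+o(1).
\]
\item For a loss $\ell$ and $\lambda>0$, let
\begin{equation}\label{eq:V}
V=\inf_{\text{designs}}\Big\{\E\,\ell_\theta\big(U_\theta^\top(\Delta_0k+a+g)\big)+\lambda\big(\|\Delta_0\|^2+\tr\Sigma\big)\Big\}.
\end{equation}
Every compact batch-equivalent editor has $\E\cL\ge V-o(1)$, and some additive editor has $\E\cL\le V+o(1)$.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:tools}--\ref{app:realize}. Split the edits into $J$ blocks. By batch equivalence, any block may be presented first without changing the result. The parts of the output that can be predicted from different blocks are almost orthogonal, so each block controls at most a $1/J$ share of the output's variance. The remainder is settled after the block has been compressed into memory, and we show that it acts on the block's keys as fresh Gaussian noise. A duality argument converts the $1/J$ share into \eqref{eq:crosstalk}.

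\section{Optimality Analysis}

\paragraph{Convex losses.}
For convex losses, the offset $\Delta_0$, excess noise and random targets are all unnecessary. What remains is MEMIT.

\begin{theorem}[\textbf{Optimality of MEMIT}]\label{thm:memit}
For every convex loss,
\begin{equation}\label{eq:Vconvex}
V=\inf_{a(\cdot)}\Big\{\E\,\ell_\theta\big(U_\theta^\top(a(\theta)+g_a)\big)+\lambda\gamma\,\E\|a(\theta)\|^2\Big\},
\qquad g_a\sim\cN\big(0,\gamma\,\E\,aa^\top\big),
\end{equation}
and the expression in braces is convex in $a(\cdot)$.

Suppose also that $m/\log d\to\infty$. For every compact batch-equivalent editor $\Delta$ with damage $O(1)$, there is a single rule $r$ such that, uniformly over all convex losses,
\[
\E L_\ell(\Delta^r)\le\E L_\ell(\Delta)+o(1),
\qquad
\E\|\Delta^r\|^2\le\E\|\Delta\|^2+o(1).
\]
\end{theorem}

An optimal rule is obtained by solving \eqref{eq:Vconvex}, discarding rare large targets, and setting $r=(n+\lambda_0)a/d$. Each target should therefore be optimized against Gaussian noise with the covariance of the eventual cross-talk. Post-hoc regularization of a MEMIT-BE solution is again batch-equivalent, so it cannot improve on this choice.

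The theorem also identifies the objectives that carry over from batch to sequential editing.

\begin{corollary}[\textbf{Objectives That Carry Over}]\label{cor:rigid}
Let $m/\log d\to\infty$, let $\ell$ be convex, and let $\Delta^*$ minimize \eqref{eq:objective}. Some compact sequential editor satisfies $\|\Delta-\Delta^*\|\to0$ in probability if and only if $\|\Delta^r-\Delta^*\|\to0$ in probability for some rule $r$.
\end{corollary}

\paragraph{The price of batch equivalence.}
We now evaluate these results in the \textit{isotropic model}, where $q=1$ and $\theta=U_\theta=u$ is uniform on the sphere of radius $\sqrt m$. Below, $G$ denotes a standard normal variable.

\begin{theorem}[\textbf{Order Dependence Helps}]\label{thm:price}
In the isotropic model, fix a convex $1$-Lipschitz function $\ell:\R\to[0,\infty)$ with a nonzero derivative at $0$, and let
\[
V_0=\min_{\mu\in\R}\big\{\E\,\ell(\mu+\sqrt\alpha\,\mu G)+\lambda\alpha\mu^2\big\}.
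\]
For all $\alpha,\lambda>0$:
\begin{enumerate}[label=(\roman*)]
\item the best limiting value of $\E\cL$ among compact batch-equivalent editors is $V_0$;
\item an order-dependent editor with $O(P\log d)$ bits has $\lim\E\cL<V_0$;
\item no compact sequential editor outputs the minimizer of $\cL$ with an error tending to zero in probability.
\end{enumerate}
\end{theorem}

This covers the hinge loss and the two-way cross-entropy. The memory condition is tight up to a logarithm, since $O(nd\log d)$ bits store all edits accurately enough to minimize $\cL$. The editor in (ii) reads the partially edited model before choosing its later targets. The Dynamic-$\mathbf v$ variant of \citep{source} also uses feedback from the edited model, and it was observed to outperform batch MEMIT in multi-layer editing. Theorem~\ref{thm:price} shows that feedback helps even in a single layer.

For success rates the gap to batch editing is unbounded. Say that an edit \textit{succeeds} if its response is at least $1$.

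\begin{theorem}[\textbf{Capacity}]\label{thm:rate}
In the isotropic model, let $\alpha_{\mathrm{BE}}(\delta)$ be the supremum of the loads $\alpha$ at which a compact batch-equivalent editor with damage $O(1)$ has expected success rate at least $1-\delta$ for all large $d$. Then
\[
\alpha_{\mathrm{BE}}(\delta)\sim\frac1{2\log(1/\delta)}\qquad(\delta\to0).
\]
In contrast, there is an absolute constant $\alpha_0>0$ such that for $\alpha\le\alpha_0$, with probability tending to one, some $\Delta$ with $\|\Delta\|^2\le3\alpha$ makes every edit succeed.
\end{theorem}

The results of this section are proved in Appendix~\ref{app:opt}.

\section{Conclusion and Limitations}

We have characterized what batch-equivalent editing can achieve without storing the edits. The characterization supports the algorithm of Liu et al.\ \citep{source}: with the right targets, it is optimal in its class for every convex loss. It also limits the program they propose. In our model, a batch method that improves on independent targets has no compact sequential equivalent. Further gains require either memory comparable to the edit history or an editor that uses the order of its edits.

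The model has limitations. Keys are Gaussian and independent of the requested changes, one matrix is edited, and each loss depends on a bounded number of output directions. The results are asymptotic, without useful rates, and we report no experiments. They concern $n$ of order $md$. When $n\le d$, as in many current benchmarks, a Gram matrix is already as large as the list of keys, and our memory condition does not constrain an editor that stores one.

\begin{thebibliography}{99}\small
\bibitem{source} B. Liu, W. Liu, Z. Deng, J. Wang, Y. Li, R. Li. Rethinking sequential locate-then-edit: Optimality and stability. arXiv:2611.33692, 2026.
\bibitem{rome} K. Meng, D. Bau, A. Andonian, Y. Belinkov. Locating and editing factual associations in GPT. NeurIPS, 2022.
\bibitem{memit} K. Meng, A. Sen Sharma, A. Andonian, Y. Belinkov, D. Bau. Mass-editing memory in a transformer. ICLR, 2023.
\bibitem{alphaedit} J. Fang et al. AlphaEdit: Null-space constrained knowledge editing for language models. ICLR, 2025.
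\bibitem{simie} Y. Guo et al. Towards lifelong model editing via simulating ideal editor. ICML, 2025.
\bibitem{rls} X. Wang et al. Beyond hard writes and rigid preservation: Soft recursive least-squares for lifelong LLM editing. arXiv:2601.15686, 2026.
\bibitem{eamet} Y. Dai et al. EAMET: Robust massive model editing via embedding alignment optimization. Preprint, 2025.
\bibitem{dowke} R. Chen, J. Zhang, Q. Zhou, X. Deng, W. Jiang. DOW-KE: Anchor-free multi-layer knowledge editing via direct end-to-end weight optimization. arXiv:2608.16932, 2026.
\bibitem{kohonen} T. Kohonen. Correlation matrix memories. IEEE Trans.\ Computers, 1972.
\bibitem{ggm} A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
\bibitem{barnfield} N. Barnfield et al. Sharp capacity thresholds in linear associative memory. Preprint, 2026.
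\bibitem{dks} Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
\bibitem{ssv} V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
\bibitem{cpp} X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.
\bibitem{mud} J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On distributing symmetric streaming computations. ACM Trans.\ Algorithms, 2010.
\bibitem{austin} T. Austin. Measure concentration and the weak Pinsker property. Publ.\ Math.\ IH\'ES, 2018.
\bibitem{eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab.\ Theory Related Fields, 2020.
\bibitem{berger} T. Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
\bibitem{csiszar} I. Csisz\'ar. On an extremum problem of information theory. Studia Sci.\ Math.\ Hungar., 1974.
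\bibitem{russo} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem{df} P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann.\ Statist., 1984.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math., 2012.
\bibitem{fan} K. Fan. Minimax theorems. Proc.\ Nat.\ Acad.\ Sci., 1953.
\bibitem{alpt} R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. arXiv:0904.4723, 2009.
\end{thebibliography}

\appendix

\section{Preliminary Lemmas}\label{app:tools}

Constants $C$ may depend on $q,\Lambda,\alpha$. Mutual information $I(\cdot\,;\cdot)$ and entropy $H(\cdot)$ are in nats. We use the Donsker--Varadhan inequality $\E_\mu\phi\le\mathrm{KL}(\mu\|\nu)+\log\E_\nu e^\phi$. We also use the following consequence of the Powers--St{\o}rmer inequality for the Wasserstein distance:
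\begin{equation}\label{eq:PS}
\mathsf W_1\big(\cN(0,A),\cN(0,A')\big)\le\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|_*^{1/2}.
\end{equation}

Call a random matrix $z$ \textit{$\tau$-sub-Gaussian} if $\E e^{\langle h,z\rangle}\le e^{\|h\|^2/(4\tau)}$ for all $h$. This implies $\E z=0$ and $\E\langle h,z\rangle^2\le\|h\|^2/(2\tau)$.

\begin{lemma}[\textbf{Sub-Gaussian Quantization}]\label{lem:quant}
Let $W$ take $N$ values in the ball of radius $\rho$, and let $\tau>0$. There is a channel $\pi(y\mid w)$ whose output $Y$ takes at most $N+1$ values in the same ball, with marginal $\pi(y)$, such that:
\begin{enumerate}[label=(\roman*)]
\item given $Y$, the error $W-Y$ is $\tau$-sub-Gaussian;
\item $\pi(y\mid w)\le e^{4\rho^2\tau}\pi(y)$, and hence $I(W;Y)\le4\rho^2\tau$;
\item the channel minimizes $I(W;Y)+\tau\E\|W-Y\|^2$ among channels with finitely many outputs in the ball.
\end{enumerate}
\end{lemma}

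\begin{proof}
For a finitely supported law $\pi$ on the ball, let $Z_\pi(w)=\sum_y\pi(y)e^{-\tau\|w-y\|^2}$. The vectors $(Z_\pi(w))_w$ form a compact convex subset of $(0,1]^N$. Choose $\pi$ to maximize $\E\log Z_\pi(W)$. By Carath\'eodory's theorem, $N+1$ atoms suffice.

Differentiating towards a point mass at $y$ gives
\[
\Psi(y):=\E\big[e^{-\tau\|W-y\|^2}/Z_\pi(W)\big]\le1
\]
for all $y$ in the ball. The bound extends to all $y$, because projection onto the ball decreases $\|W-y\|$. Since $\sum_y\pi(y)\Psi(y)=1$, we have $\Psi=1$ on the support of $\pi$.

Define $\pi(y\mid w)=\pi(y)e^{-\tau\|w-y\|^2}/Z_\pi(w)$. Its marginal is $\pi$, and
\[
\E\big[e^{\langle h,W-y\rangle-\|h\|^2/(4\tau)}\,\big|\,Y=y\big]=\Psi\big(y+h/(2\tau)\big)\le1 .
\]
This proves (i). Part (ii) follows from $Z_\pi\ge e^{-4\rho^2\tau}$. For a channel with marginal $\pi'$, Donsker--Varadhan bounds the quantity in (iii) below by $-\E\log Z_{\pi'}(W)\ge-\E\log Z_\pi(W)$. Our channel attains this value.
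\end{proof}

\begin{lemma}[\textbf{Decoupling}]\label{lem:decouple}
If $z$ is $\tau$-sub-Gaussian given a random variable $A$, then for every random variable $B$,
\[
\E\big\|\E[z\mid A,B]\big\|^2\le I(z;B\mid A)/\tau .
\]
\end{lemma}

\begin{proof}
Let $\bar z=\E[z\mid A,B]$. By Donsker--Varadhan, the divergence of the law of $z$ given $(A,B)$ from its law given $A$ is at least $\sup_h\{\langle h,\bar z\rangle-\|h\|^2/(4\tau)\}=\tau\|\bar z\|^2$. Take expectations.
\end{proof}

Fix an integer $J\ge1$ and put $b=\lfloor n/J\rfloor$. Let $\mathcal E$ be the event $\sum_{i\le b}U_iU_i^\top\preceq2bI$. The matrix Chernoff bound \citep{tropp} gives $\Pr(\mathcal E^c)\le m(e/4)^{b/(\Lambda m)}$, which is exponentially small in $d$. Thus $\mathcal E^c$ contributes $o(1)$ to the mean of any variable with polynomially bounded second moment. On $\mathcal E$, every matrix $D$ with $m$ rows satisfies
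\begin{equation}\label{eq:frame}
\frac1b\sum_{i\le b}\|U_i^\top D\|^2\le2\|D\|^2 .
\end{equation}

\begin{lemma}[\textbf{Small Blocks Are Nearly Orthogonal}]\label{lem:block}
For $c=(c_1,\dots,c_b)$ with $c_i\in[-1,1]^q$, let $T(c)=\sum_{i\le b}U_ic_ik_i^\top$. Let $R$ be a finitely valued random matrix with $0\preceq R\preceq I$ and $I(R;e_1,\dots,e_b)\le b$. For large $d$,
\begin{equation}\label{eq:block}
\E\max_c\Big\{\|R^{1/2}T(c)\|^2-d\sum_{i\le b}\|R^{1/2}U_ic_i\|^2\Big\}\le\frac{Cnb}{\sqrt J}.
\end{equation}
Moreover, every random matrix $D\in\R^{m\times d}$, however it depends on the edits, satisfies
\begin{equation}\label{eq:cont}
\E\,\frac1b\sum_{i\le b}\|U_i^\top Dk_i\|\le C\sqrt J\,\big(\E\|D\|^2\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $v_i=R^{1/2}U_ic_i$. The expression in braces equals
\[
\sum_i(\|k_i\|^2-d)\|v_i\|^2+\Phi(c),\qquad
\Phi(c)=\sum_{i\ne j}\langle v_i,v_j\rangle\langle k_i,k_j\rangle .
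\]
The first sum is at most $q\Lambda m\sum_i|\|k_i\|^2-d|$, whose mean is $O(bm\sqrt d)=o(nb)$. The function $\Phi$ is affine in each $c_i$, so its maximum is attained at one of $2^{qb}$ sign vectors.

Fix $R$, $c$, and $\theta_1,\dots,\theta_b$ satisfying $\mathcal E$. The Gram matrix of the $v_i$ has rank at most $m$ and operator norm at most $2qb$. Let $B$ be its off-diagonal part divided by $2qb$. Then $\tr B=0$, $\|B\|_\op\le1$ and $\|B\|^2\le m$. If $\beta_j$ are the eigenvalues of $B$, then for independent Gaussian keys and $0<t\le1/4$,
\[
\log\E\, e^{t\Phi(c)/(2qb)}=d\sum_j\big(-\tfrac12\log(1-2t\beta_j)-t\beta_j\big)\le2t^2P .
\]
Sum over the sign vectors, and apply Donsker--Varadhan against the law under which $R$ is independent of the edits. This gives
\[
\E\big[\mathbf 1_{\mathcal E}\max_c\Phi(c)\big]\le\frac{2qb}{t}\,(b+qb+2t^2P).
\]
The choice $t=1/(4\sqrt J)$ proves \eqref{eq:block}.

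With $R=I$ we obtain $\E\max_c\|T(c)\|^2\le Cnb$. Since $\sum_i\|U_i^\top Dk_i\|_1=\max_c\langle D,T(c)\rangle$, Cauchy--Schwarz gives \eqref{eq:cont}.
\end{proof}

\section{From Batch-Equivalent Editors to Designs}\label{app:converse}

The loss and damage of a finite mixture of designs are the corresponding weighted averages.

\begin{proposition}\label{prop:converse}
For every compact batch-equivalent editor with damage $O(1)$, there is a finite mixture of designs with damage at most $\E\|\Delta\|^2+o(1)$ whose expected loss is $\E L_\ell(\Delta)+o(1)$, uniformly over test losses.
\end{proposition}

\begin{proof}
\textbf{Step 1: Normalization.}
Project $\Delta$ and $W$ onto the ball of a fixed radius $\rho$. This does not increase the damage, and it changes $\Delta$ with probability $O(\rho^{-2})$. Round $W$ to a finite net of the ball with mesh $o(1)$. Now $W$ is symmetric and finitely valued, and $\E\|\Delta-W\|^2\to0$.

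By Markov's inequality, the last statement holds conditionally on the seed, at a common rate, outside a set of seeds of probability $o(1)$. Give those seeds the zero design. Our estimates are uniform over the remaining seeds, so we may assume that the editor is deterministic.

Fix $J$. We will prove the proposition with errors $CJ^{-1/4}+o(1)$, where $C$ may now depend on $\rho$, and $o(1)$ is taken at fixed $J$ and $\rho$. A diagonal argument then lets $J$ and $\rho$ tend to infinity.

\step{Step 2: A global summary.}
Let $\tau_*=\max\{S/d,\ m\log^2d\}=o(n)$. Choose $\eta\to0$, with $1/\eta$ an integer, so slowly that $\eta^{-1/\eta}\tau_*=o(n)$. Apply Lemma~\ref{lem:quant} to $W$ at the scales $\tau=\eta^{-s}\tau_*$ for $0\le s\le1/\eta$. Write $\mathsf i(\tau)$ for the information and $\mathsf e(\tau)\in[0,4\rho^2]$ for the mean squared error.

By telescoping, some scale $\tau_0$ with $s\ge1$ has $\mathsf e(\eta\tau_0)-\mathsf e(\tau_0)\le4\rho^2\eta$. Parts (ii) and (iii) of the lemma give
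\[
\mathsf i(\tau_0)\le\mathsf i(\eta\tau_0)+\tau_0\big(\mathsf e(\eta\tau_0)-\mathsf e(\tau_0)\big)\le8\rho^2\eta\tau_0 .
\]
Let $Y_0$ be the output at scale $\tau_0$, and put $D=W-Y_0$.

Let $p=\lceil\log d\rceil$, and let $\Gamma\in\R^{d\times p}$ have fresh independent $\cN(0,1/p)$ entries. Let $Z$ be $D\Gamma$ with its entries rounded to multiples of $d^{-3}$ and clipped to $[-d,d]$. Then $H(Z)\le Cm\log^2d\le C\eta\tau_0$. Define
\[
\cG=(Y_0,Z),\qquad \Sigma=\E[DD^\top\mid\cG].
\]
The summary $\cG$ is finitely valued and is generated from $W$ with fresh randomness. It satisfies
\begin{equation}\label{eq:I0}
I_0:=I(\cG;W)\le C\eta\tau_0=o(n).
\end{equation}
Since $\E[D\mid Y_0]=0$,
\begin{equation}\label{eq:damage}
\E\big[\|Y_0\|^2+\tr\Sigma\big]=\E\|W\|^2=\E\|\Delta\|^2+o(1).
\end{equation}

Let $\iota$ be an independent uniform index in $\{1,\dots,b\}$. Write $(\theta,k)=e_\iota$ and $U=U_\iota$. The edits are independent, and $(\cG,e_i)$ has the same law for every $i$. Hence $I(\cG;e_\iota)\le I_0/n$, and Pinsker's inequality gives
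\begin{equation}\label{eq:TV}
\mathrm{TV}\big(\mathrm{law}(\cG,e_\iota),\ \mathrm{law}(\cG)\otimes\mathrm{law}(e_1)\big)\to0 .
\end{equation}

\step{Step 3: A summary for each block.}
Let $X_1,\dots,X_J$ be consecutive blocks of $b$ edits. Run the editor with blocks $1$ and $j$ interchanged. Let $M^{(j)}$ be its state after reading $X_j$, and let $\Delta^{(j)}$ be its output. Thus $\Delta^{(1)}=\Delta$. Because $W$ is symmetric, $\E\|\Delta^{(j)}-W\|^2\to0$.

Put $\tau_1=\sqrt\eta\,\tau_0$. Apply Lemma~\ref{lem:quant} at scale $\tau_1$ to the law of $\Delta^{(j)}$ given $M^{(j)}$. Use the same channels and independent randomness for all $j$. Call the output $Y_j$, and put
\[
\cF_j=(X_j,Y_j),\qquad z_j=\Delta^{(j)}-Y_j .
\]
Given $M^{(j)}$, the pair $(\Delta^{(j)},Y_j)$ is independent of $X_j$. So the law of $z_j$ given $\cF_j$ is $\tau_1$-sub-Gaussian and depends only on $(M^{(j)},Y_j)$. This pair takes at most $2^{2S+1}$ values.

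For $j\ne l$, the blocks $X_j$ and $X_l$ are independent. By Lemma~\ref{lem:quant}(ii), the law of $(\cF_j,\cF_l)$ has density at most $e^{8\rho^2\tau_1}$ with respect to the product of its marginals. Therefore
\begin{equation}\label{eq:Ijl}
I(\cF_j;\cF_l\mid\cG)\le I(\cF_j;\cF_l)+I(\cF_j,\cF_l;\cG)\le8\rho^2\tau_1+I_0=o(\tau_0).
\end{equation}

\step{Step 4: Each block controls a $1/J$ share.}
Define $D_j=\E[D\mid\cF_j,\cG]$. Lemma~\ref{lem:decouple} gives $\E\|\E[z_j\mid\cF_j,\cG]\|^2\le I_0/\tau_1\to0$. Hence
\begin{equation}\label{eq:Yj}
\E\|Y_j-Y_0-D_j\|^2\to0 .
\end{equation}
By Jensen's inequality, $D_j$ is $\tau_0$-sub-Gaussian given $Y_0$. For $l\ne j$, Lemma~\ref{lem:decouple} and \eqref{eq:Ijl} yield
\[
\E\big\|\E[D_j\mid\cF_l,\cG]\big\|^2
\le\frac{I(D_j;\cF_l,Z\mid Y_0)}{\tau_0}
\le\frac{H(Z)+I(\cF_j;\cF_l\mid\cG)}{\tau_0}\to0 .
\]
Let $Q$ be any function of $\cG$ with $0\preceq Q\preceq2I$. The last bound shows that $\E\langle QD_j,D_l\rangle\to0$ uniformly in $Q$. Also $\E\langle QD,D_j\rangle=\E\|Q^{1/2}D_j\|^2$, and by symmetry this does not depend on $j$. Expanding $\E\|Q^{1/2}(D-\sum_jD_j)\|^2\ge0$ gives
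\begin{equation}\label{eq:bessel}
J\,\E\|Q^{1/2}D_1\|^2\le\E\tr(Q\Sigma)+o(1).
\end{equation}
In particular, $\E\|D_1\|^2\le\rho^2/J+o(1)$.

\step{Step 5: The remainder acts as fresh noise.}
Let $k'$ be a fresh Gaussian key. We claim that, uniformly over test losses,
\begin{equation}\label{eq:fresh}
\E\,\ell_\theta(U^\top\Delta k)=\E\,\ell_\theta\big(U^\top(Y_1k+z_1k')\big)+o(1).
\end{equation}
Fix $\theta_1,\dots,\theta_b$ satisfying $\mathcal E$. Fix also one of the at most $2^{2S+1}$ conditional laws $\nu$ of $z_1$. For $x\in\R^d$, let $\mu_{i,x}$ be the law of $U_i^\top zx$ when $z\sim\nu$. Let $\bar\mu_i$ be its average over $x\sim\cN(0,I_d)$, and put
\[
f_i(x)=\sup_\phi\Big|\int\phi\,d\mu_{i,x}-\int\phi\,d\bar\mu_i\Big| ,
\]
where $\phi$ ranges over the $1$-Lipschitz functions from $\R^q$ to $[0,1]$. Sub-Gaussianity gives
\[
\int\|U_i^\top zh\|^2\,d\nu\le\sigma^2\|h\|^2,\qquad \sigma^2:=\frac{\Lambda m}{2\tau_1}\to0 .
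\]
Hence $f_i$ and each map $x\mapsto\int\phi\,d\mu_{i,x}$ are $\sigma$-Lipschitz.

For $t\ge1$, choose $N(t,q)$ of the functions $\phi$ that approximate all the others within $1/t$ on the ball of radius $t$. Apply the Gaussian Poincar\'e inequality to each of them, and Markov's inequality outside the ball. With \eqref{eq:frame}, this gives
\[
\frac1b\sum_{i\le b}\E f_i(k_i)
\le N(t,q)\,\sigma+\frac2t+\frac{2}{t^2b}\sum_{i\le b}\int\|U_i^\top z\|^2d\nu
\le N(t,q)\,\sigma+\frac2t+\frac{16\rho^2}{t^2}.
\]
The right side is $o(1)$ if $t\to\infty$ slowly.

The function $F_\nu=b^{-1}\sum_if_i(k_i)$ is $\sigma/\sqrt b$-Lipschitz in $(k_1,\dots,k_b)$. Gaussian concentration and the maximal inequality for finitely many sub-Gaussian variables give
\[
\E\max_\nu F_\nu\le o(1)+\sigma\sqrt{2(2S+1)/b}=o(1).
\]
Here we used $\sigma^2S/b=O(JS/(d\tau_1))=O(J\sqrt\eta)$.

Given $\cF_1$, the matrix $z_1$ has one of the laws $\nu$, and $v\mapsto\ell_{\theta_i}(U_i^\top Y_1k_i+v)$ is one of the functions $\phi$. This proves \eqref{eq:fresh}.

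\step{Step 6: Identifying the noise covariance.}
For any fixed matrix $A$ with $d$ columns, $\E\|A(\Gamma\Gamma^\top-I)A^\top\|\le\sqrt{2/p}\,\|A\|^2$. Apply this to $U^\top D$, using \eqref{eq:frame}. Apply it also to $U'^\top D$, where $U'$ comes from a fresh edit. Rounding and clipping contribute $o(1)$, so
\[
\E\|U^\top(ZZ^\top-DD^\top)U\|\to0,\qquad
\E\|U'^\top(ZZ^\top-DD^\top)U'\|\to0 .
\]
Condition the second statement on $(\cG,U')$ and use Jensen's inequality. We find that $U'^\top(ZZ^\top-\Sigma)U'\to0$ in probability. By \eqref{eq:TV}, the same holds with $U$ in place of $U'$. Together with the first statement, this gives
\begin{equation}\label{eq:cov}
U^\top(DD^\top-\Sigma)U\to0\quad\text{in probability}.
\end{equation}

We now make three replacements on the right of \eqref{eq:fresh}.
\begin{itemize}
\item Replace $Y_1$ by $Y_0+D_1$. This costs $o(1)$, by \eqref{eq:Yj} and \eqref{eq:cont}.
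\item Replace $z_1$ by $D$. This costs $CJ^{-1/2}+o(1)$ by \eqref{eq:frame}, since $\E\|z_1-D\|^2=\E\|D_1\|^2+o(1)$.
\item Replace $Dk'$ by a vector $g$ that is $\cN(0,\Sigma)$ given all other variables. This costs $o(1)$, by \eqref{eq:cov}, \eqref{eq:PS} and boundedness of the loss.
\end{itemize}
On the left, $\E\ell_\theta(U^\top\Delta k)=\E L_\ell(\Delta)+o(1)$. Indeed, equality holds for $W$ by symmetry, and \eqref{eq:cont} allows us to exchange $W$ and $\Delta$ on both sides. Writing $y_i=U_i^\top D_1k_i$ and $y=y_\iota$, we obtain
\begin{equation}\label{eq:almost}
\big|\E L_\ell(\Delta)-\E\,\ell_\theta(U^\top Y_0k+y+U^\top g)\big|\le CJ^{-1/2}+o(1).
\end{equation}

\step{Step 7: Constructing the targets.}
It remains to express $y$ as $U^\top a$ while respecting \eqref{eq:crosstalk}. Put $\varepsilon=J^{-1/4}$ and write $\E_\cG$ for expectation given $\cG$. For each value of $\cG$, define
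\[
\xi=\inf_a\Big\{\E_\cG\big[2\|U^\top a-y\|_1+\varepsilon\gamma\|a\|^2\big]+\tr\big(\gamma\E_\cG[aa^\top]-\Sigma\big)_+\Big\}.
\]
The infimum is over square-integrable functions $a$ of $(\theta,y)$, and $A_+$ is the positive part of a symmetric matrix $A$.

Substitute $\tr A_+=\max_{0\preceq Q\preceq I}\tr(QA)$. The resulting expression is convex in $a$ and affine in $Q$, and $Q$ ranges over a compact convex set. The minimax theorem \citep{fan} allows us to exchange the infimum and the maximum. Let $Q=Q(\cG)$ be a maximizer, and put $Q_\varepsilon=Q+\varepsilon I$. The minimization over $a$ is now pointwise, and convex duality gives
\[
\min_a\big\{2\|U_i^\top a-y_i\|_1+\gamma\, a^\top Q_\varepsilon a\big\}
=\max_{c_i\in[-1,1]^q}\big\{2c_i^\top y_i-\gamma^{-1}\|Q_\varepsilon^{-1/2}U_ic_i\|^2\big\}.
\]
Averaging over $\iota$ and $\cG$,
\[
\E\xi=\E\max_c\Big\{\frac2b\langle D_1,T(c)\rangle-\frac{d}{nb}\sum_{i\le b}\|Q_\varepsilon^{-1/2}U_ic_i\|^2\Big\}-\E\tr(Q\Sigma).
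\]
Next,
\[
\frac2b\langle D_1,T(c)\rangle\le\frac nb\|Q_\varepsilon^{1/2}D_1\|^2+\frac1{nb}\|Q_\varepsilon^{-1/2}T(c)\|^2 .
\]
Apply \eqref{eq:bessel} to the first term, noting that $n/b\to J$. Apply \eqref{eq:block} to the second with $R=\varepsilon Q_\varepsilon^{-1}$, which is allowed by \eqref{eq:I0}. The sums over $i$ cancel, and we are left with
\[
\E\xi\le\varepsilon\,\E\tr\Sigma+\frac{C}{\varepsilon\sqrt J}+o(1)\le CJ^{-1/4}+o(1).
\]

\step{Step 8: The designs.}
For each value of $\cG$, choose $a$ within $\varepsilon$ of the infimum, and set
\[
\Sigma'=\Sigma+\big(\gamma\E_\cG[aa^\top]-\Sigma\big)_+\succeq\gamma\E_\cG[aa^\top].
\]
Both $\E\|U^\top a-y\|$ and $\E\tr(\Sigma'-\Sigma)$ are at most $CJ^{-1/4}+o(1)$. In \eqref{eq:almost}, replace $y$ by $U^\top a$ and $\Sigma$ by $\Sigma'$. By \eqref{eq:PS} and \eqref{eq:frame}, the second replacement costs $CJ^{-1/8}+o(1)$. This enlarges the error in Step~1 to $CJ^{-1/8}+o(1)$, which serves equally well for the diagonal argument.

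Finally, by \eqref{eq:TV} and maximal coupling given $\cG$, there is an edit that is independent of $\cG$ and equals $e_\iota$ with probability $1-o(1)$. Substitute it for $e_\iota$, keep $a$ unchanged, and draw $g$ afterwards. Conditionally on each value of $\cG$, the triple $(Y_0,a,\Sigma')$ is now a design. The mixture of these designs has the required loss, and it has the required damage by \eqref{eq:damage}.
\end{proof}

\section{From Designs to Additive Editors}\label{app:realize}

\begin{proposition}\label{prop:realize}
For every design with damage $\kappa$, there is an additive editor with damage at most $\kappa+o(1)$ whose expected loss differs from that of the design by at most $(1+\kappa)\,o(1)$. The $o(1)$ terms are uniform over designs and losses.
\end{proposition}

\begin{proof}
\textbf{Step 1: The editor.}
Only the joint law of $(\theta,U_\theta^\top\Delta_0k,a)$ matters. Let $\Pi_\theta$ project onto a $(q+1)$-dimensional subspace that contains the columns of $\Delta_0^\top U_\theta$. Given $\theta$, some coordinate of $\Pi_\theta k$ is Gaussian and independent of $U_\theta^\top\Delta_0k$. Using it as a source of randomness, we may assume that $a$ is a function of $(\theta,\Pi_\theta k)$.

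Set $a=0$ whenever $m\|a\|^2>d^{1/4}$. This preserves \eqref{eq:crosstalk}. Since $m\E\|a\|^2\le m\kappa/\gamma\le C\kappa$, it changes $U_\theta^\top a$ by at most $C\kappa d^{-1/8}$ in mean. Let $N$ have independent $\cN(0,(\Sigma-\gamma\E aa^\top)/d)$ columns, drawn as part of the seed, and define
\[
\Delta=\Delta_0+N+\frac1d\sum_{i=1}^n\big(a_ik_i^\top-\E[ak^\top]\big).
\]
This editor is additive. We have $\E\|a\|^2\|k\|^2\le d\,\E\|a\|^2+(q+1)d^{1/4}/m$, so its damage is at most $\kappa+o(1)$.

\step{Step 2: The response.}
By symmetry it suffices to consider the first edit. Obtain $\tilde k_i$ from $k_i$ by resampling $\Pi_{\theta_i}k_i$. Then $\tilde k_i$ is standard Gaussian and independent of $(\theta_i,a_i)$. Write
\[
\Delta=\Delta_0+\frac1da_1k_1^\top+B+E,\qquad B=N+\frac1d\sum_{i\ge2}a_i\tilde k_i^\top .
\]
The error $E$ is independent of $e_1$. Because $\E[ak^\top]=\E[a(k-\tilde k)^\top]$,
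\[
\E\|U_1^\top Ek_1\|^2=\E\|E\|^2\le\frac n{d^2}\,\E\|a\|^2\|k-\tilde k\|^2=O(d^{-3/4}).
\]
Given $e_1$ and $a_2,\dots,a_n$, the vector $Bk_1$ is exactly $\cN(0,\hat\Sigma\|k_1\|^2/d)$, where
\[
\hat\Sigma=\Sigma-\gamma\E aa^\top+\frac1d\sum_{i\ge2}a_ia_i^\top,
\qquad
\E\|\hat\Sigma-\Sigma\|_*\le\frac{2\sqrt{mn}}d\big(\E\|a\|^4\big)^{1/2}=O(d^{-1/4}).
\]
Since $U_1$ is independent of $\hat\Sigma$ and $\E U_1U_1^\top=I$, the same bound holds for $\E\|U_1^\top(\hat\Sigma-\Sigma)U_1\|_*$. Also $\|k_1\|^2/d\to1$ in $L^2$. The claim now follows from \eqref{eq:PS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
For (i), let the seed select a design from the mixture in Proposition~\ref{prop:converse}, and apply Proposition~\ref{prop:realize}.

For (ii), the zero design shows that $V\le\Lambda$. We may therefore restrict to editors and designs with damage $O(1)$. The upper bound is then Proposition~\ref{prop:realize}.

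For the lower bound, note that the response of a design with damage $\kappa$ has second moment at most $C\kappa$. Replacing $\ell$ by $\min(\ell,t)$ thus lowers the loss of the mixture by $O(1/t)$. For $t\ge1$, the function $\min(\ell,t)/t$ is a test loss. Letting $t\to\infty$ slowly gives, uniformly over all losses,
\begin{equation}\label{eq:lower}
\E L_\ell(\Delta)\ge(\text{expected loss of the mixture})-o(1).
\end{equation}
Adding $\lambda$ times the damage yields $\E\cL\ge V-o(1)$.
\end{proof}

\section{Proofs for the Optimality Analysis}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:memit}}

\textbf{Step 1: Simplifying a design.}
Call a design \textit{simple} if $\Delta_0=0$, $a=a(\theta)$ and $\Sigma=\gamma\E aa^\top$. Given any design, put $\bar a(\theta)=\E[a\mid\theta]$. Since $\gamma\E\bar a\bar a^\top\preceq\Sigma$, we can write $g=g_{\bar a}+g'$ with independent centered Gaussian summands. Then
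\[
\E[\Delta_0k+a+g\mid\theta,g_{\bar a}]=\bar a(\theta)+g_{\bar a}.
\]
By Jensen's inequality, the simple design $\bar a$ has no larger convex loss. It also has no larger damage. This proves \eqref{eq:Vconvex}.

\step{Step 2: Removing mixtures.}
Given finitely many rules $a_s(\theta)$, take jointly Gaussian centered vectors $g_s$ with $\E g_sg_t^\top=\gamma\E a_sa_t^\top$. For weights $p_s$, the vector $\sum_sp_sg_s$ has the law of $g_a$, where $a=\sum_sp_sa_s$. The loss and damage in \eqref{eq:Vconvex} are therefore convex in $a(\cdot)$. By \eqref{eq:lower}, one simple design dominates the given editor, up to $o(1)$, in damage and in all convex losses.

\step{Step 3: Passing to MEMIT.}
Truncate $a$ as in Proposition~\ref{prop:realize}, and reduce $\Sigma$ to the new value of $\gamma\E aa^\top$. Reducing $\Sigma$ cannot increase a convex loss. The additive editor of that proposition is now $\Delta^a=d^{-1}\sum_ia(\theta_i)k_i^\top$. With $r=(n+\lambda_0)a/d$,
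\[
\Delta^r=\Delta^a(I+A),\qquad A=(n+\lambda_0)\Big(\sum_ik_ik_i^\top+\lambda_0I\Big)^{-1}-I .
\]
The singular values of the Gaussian matrix $[k_1,\dots,k_n]$ lie in $[\sqrt n-2\sqrt d,\sqrt n+2\sqrt d]$ with probability at least $1-2e^{-d/2}$. On this event, $\|A\|_\op=O(\sqrt{d/n})=o(1)$. Always $\|A\|_\op\le n$. Hence $\E\|\Delta^r-\Delta^a\|^2\to0$, and \eqref{eq:cont} with $J=1$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rigid}}

MEMIT-BE is compact, which proves sufficiency. For necessity, note that $\Delta^*$ is unique and symmetric in the edits, and that $\|\Delta^*\|^2\le\Lambda/\lambda$. Project the editor's output onto this ball. The resulting editor is batch-equivalent, and \eqref{eq:cont} gives $\E\cL(\Delta)=\E\cL(\Delta^*)+o(1)$. Theorem~\ref{thm:memit} provides a rule $r$ with $\E\cL(\Delta^r)\le\E\cL(\Delta^*)+o(1)$. By strong convexity,
\[
\lambda\,\E\|\Delta^r-\Delta^*\|^2\le\E\cL(\Delta^r)-\E\cL(\Delta^*)\to0 .
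\]
This proves the corollary. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

\textbf{(i)} The functional in \eqref{eq:Vconvex} is convex and continuous on $L^2$. It is invariant under $a(u)\mapsto O^\top a(Ou)$ for orthogonal $O$. Averaging over $O$ reduces the infimum to rules $a(u)=\mu u/m$. Such a rule has response $\cN(\mu,\mu^2n/P)$ and damage $\mu^2n/P$. Hence $V\to V_0$.

\medskip\noindent\textbf{(ii)} Let $\mu$ attain $V_0$. The function being minimized has derivative $\ell'(0)\ne0$ at the origin, so $\mu\ne0$. The derivative $\ell'$ is bounded, and it is nonconstant because $\ell\ge0$. It is therefore not an affine function. So some normalized Hermite polynomial $h$ of degree $j\ge2$ has
\[
\beta:=\E\big[h(G)\,\ell'(\mu+\sqrt\alpha|\mu|G)\big]\ne0 .
\]
For a constant $t$, define the editor
\[
\Delta_1=\frac\mu P\sum_{i\le n/2}u_ik_i^\top,\qquad
\Delta=\Delta_1+\frac1P\sum_{i>n/2}\big(\mu-t\,h(G_i)\big)u_ik_i^\top,\qquad
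G_i=\frac{u_i^\top\Delta_1k_i}{\|\Delta_1^\top u_i\|}.
\]
It stores two $m\times d$ matrices. Put $s_t^2=\alpha(\mu^2+t^2)/2$.

For $i>n/2$, the variable $G_i$ is standard normal and independent of $u_i$ and of the first half. Also $\|\Delta_1^\top u_i\|^2\to s_0^2$ in mean. The targets $a_i=(\mu-th(G_i))u_i/m$ are independent of the first half. Given the first half, they satisfy $\E[a_ik_i^\top]=0$, because $\E h(G)=\E Gh(G)=0$.

We can therefore repeat Step~2 of Proposition~\ref{prop:realize}, resampling the coordinate $G_i$. No truncation is needed, since $\E\|a\|^2\|k-\tilde k\|^2=O(1/m)$ and $\E\|a\|^4=O(1/m^2)$. It shows that the second sum adds to each response an independent noise with limiting law $\cN(0,s_t^2)$, apart from the edit's own term. For edits in the first half, the error matrix $E$ is controlled by \eqref{eq:cont}, and their response to $\Delta_1$ tends to $\cN(\mu,s_0^2)$ by the same argument.

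With $G'$ an independent standard normal variable, $\E\cL$ thus converges to
\[
F(t)=\tfrac12\E\,\ell(\mu+s_0G+s_tG')+\tfrac12\E\,\ell\big(\mu-th(G)+s_0G+s_tG'\big)+\lambda(s_0^2+s_t^2).
\]
We have $F(0)=V_0$ and $s_t=s_0+O(t^2)$. Dominated convergence gives
\[
F'(0)=-\tfrac12\E\big[h(G)\,\ell'(\mu+s_0(G+G'))\big]=-2^{-1-j/2}\beta\ne0,
\]
where we used $\E[h(G)\mid G+G']=2^{-j/2}h((G+G')/\sqrt2)$. Hence $F(t)<V_0$ for a small $t$ of the appropriate sign.

\medskip\noindent\textbf{(iii)} As in the proof of Corollary~\ref{cor:rigid}, such an editor would yield a compact batch-equivalent editor with $\E\cL=\E\min\cL+o(1)$. But $\E\min\cL\le F(t)+o(1)$ by (ii), which contradicts (i). \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $\bar\Phi$ denote the standard normal upper tail.

\step{Upper bound.}
Apply Proposition~\ref{prop:converse} to the test loss $\min\{1,(1-v)_+\}$. For large $d$, some design has response at most $0$ with probability at most $2\delta$. Write this response as $X+A+\sigma_uG$, where
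\[
X=u^\top\Delta_0k,\qquad A=u^\top a,\qquad \sigma_u^2=u^\top\Sigma u .
\]
For $\delta<1/4$ we have $\tr\Sigma>0$, since otherwise the response is symmetric.

Put $\varepsilon=1/\log(1/\delta)$ and define $t$ by $\bar\Phi(t)=2\delta/\varepsilon$. Then $\Pr(X+A\le t\sigma_u)\le\varepsilon$. The pairs $(u,X)$ and $(u,-X)$ have the same law. We can therefore construct $A'$ so that $(u,-X,A')$ has the law of $(u,X,A)$. With probability at least $1-2\varepsilon$, we then have $A+A'>2t\sigma_u$.

Now $\E\sigma_u^2=\tr\Sigma$ and $\E\sigma_u^4\le3(\tr\Sigma)^2$. Cauchy--Schwarz and \eqref{eq:crosstalk} give
\[
t^2\big(1-\sqrt{6\varepsilon}\big)\tr\Sigma\le\E\Big(\frac{A+A'}2\Big)^2\le\E A^2\le m\,\E\|a\|^2\le\frac Pn\tr\Sigma .
\]
Since $t^2\sim2\log(1/\delta)$, the upper bound follows.

\step{Lower bound.}
The additive editor $(\mu/P)\sum_iu_ik_i^\top$ has limiting response $\cN(\mu,\alpha\mu^2)$. As $\mu\to\infty$, its failure rate tends to $\bar\Phi(\alpha^{-1/2})<e^{-1/(2\alpha)}$. A large constant $\mu$ therefore suffices at $\alpha=1/(2\log(1/\delta))$.

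\step{Batch editing.}
We use the following case of \citep[Theorem~3.3]{alpt}. Let $x_1,\dots,x_n\in\R^P$ be independent and centered, with $n\le P$ and $n\to\infty$. Suppose that all their marginals in unit directions have $\psi_1$ norm at most $\psi$, and that $\max_i|\|x_i\|^2/P-1|\to0$ in probability. Then, with probability tending to one, their Gram matrix $\mathbf G$ satisfies
\[
\|\mathbf G/P-I\|_\op\le C_0(\psi+2)^2\sqrt{n/P}\,\log\big(e\sqrt{P/n}\big)+o(1),
\]
where $C_0$ is an absolute constant.

Take $x_i=u_ik_i^\top$. For $\|Y\|=1$ and $s\ge2$, the $L^s$ norm of $u^\top Yk$ is $O(\sqrt s)$ times that of $\|Y^\top u\|$, and hence $O(s)$. So $\psi$ is an absolute constant. Also $\|x_i\|^2/P=\|k_i\|^2/d\to1$ uniformly in $i$. For $\alpha\le\alpha_0$ we conclude that $\mathbf G\succeq(P/2)I$ with probability tending to one. The minimum-norm solution of the equations $u_i^\top\Delta k_i=1$ then has
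\[
\|\Delta\|^2=\mathbf 1^\top\mathbf G^{-1}\mathbf 1\le2n/P\le3\alpha .
\]
This completes the proof. \qed

\end{document}
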